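# A Two-Point Test for the Trajectory Capabilities of Interval Linear Robot Models under Magnitude and Rate Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capability polytopes describe what a robot can do at one instant. As a description of the trajectories it can follow, they can be wrong by an arbitrarily large factor. This work considers $m$ task coordinates that depend on $n$ actuators through a constant matrix lying in a given interval matrix. Each actuator has symmetric magnitude and rate limits. A trajectory passes the *two-point test* if each of its values and each of its increments, taken separately, is attainable.

We prove that a trajectory passing this test can be executed, for every matrix in the family, with the limits enlarged by a factor $O(m^{19})$. The factor does not depend on the number of actuators, the interval matrix or the spread of the actuator time constants. For even $m$ it cannot be less than $\sqrt{m/8}$. The general constant is large, but a linear program certifies a factor for any given matrix. If acceleration limits are added, no test on a bounded number of instants has a factor independent of $n$, even for $m=1$. The result extends to nonlinear kinematics with sufficiently narrow interval Jacobians. It also gives a vector form of the Brudnyi–Krugljak $K$-divisibility theorem.

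## I. Introduction

A motion planner works best in a task space of small dimension, whereas the limits of a robot belong to its actuators. The planner therefore needs task-space constraints with two properties. Plans that satisfy them should be executable, and little of what the robot can do should be excluded.

Pickard, Padois, Hladík and Daney [1] motivate their work by this problem. For the linear model
$$Ax=b,\qquad A\in[A],\tag{1}$$
they study the set $\Omega_{\forall\exists}([A],[x])$ of outputs that every matrix of an interval family can produce from a box $[x]$, and they give inner approximations of it. Such a set concerns one instant and one kind of limit. A plan must respect several kinds of limit over a whole horizon, with a single actuator trajectory.

Imposing a magnitude polytope on $b$ and a rate polytope on $\dot b$ is not enough. The first may owe its size to large slow actuators and the second to small fast ones. Together they then admit large fast motions that the robot cannot perform (Section V-A).

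Later work approximates the space reachable over a short horizon by a polytope, which is neither an inner nor an outer approximation [2]. Control allocation has long distributed commands among actuators by frequency [3]–[5]. For one output, the same question arises for battery fleets, where inner models and causal policies have been studied [6]–[8]. These works do not characterize the executable vector trajectories with a loss independent of the number of actuators. That independence matters for highly redundant systems, such as musculoskeletal models [9].

The closest results come from analysis. For $m=1$, the characterization proved below follows from the $K$-divisibility theorem of Brudnyi and Krugljak [10], [11], applied to bounded and Lipschitz functions. That theorem cannot be used one coordinate at a time, because an actuator acts on several coordinates. The finiteness principle for Lipschitz selections [12] does apply to vectors, but its constants depend on the dimension of the solution sets of (1), which is generally $n-m$.

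The main contribution of this work is the case of general $m$. For a constant matrix and symmetric magnitude and rate limits, we show that the sets $\Omega_{\forall\exists}$ determine the executable trajectories up to a factor polynomial in $m$ alone. They must be applied to the increments of the trajectory, with a box that depends on the time lag.

Sections II and III give the notation and the problems. Section IV proves the characterization and shows its limits. Section V applies it to a macro–micro actuator pair, to nonlinear kinematics and to interpolation theory.

## II. Notation

The columns of $A\in\mathbb R^{m\times n}$ are $a_1,\dots,a_n$. For a vector $u\ge0$, the box with bounds $\pm u$ is $[-u,u]$. Following [1],
$$\Omega_{\forall\exists}([A],[x])=\bigcap_{A\in[A]}A[x].$$

Actuator $j$ has a magnitude limit $p_j>0$ and a rate limit $v_j>0$. For a lag $h\ge 0$ and a time scale $\tau>0$, put
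$$u_j(h)=\min(2p_j,v_jh),\qquad w_j(\tau)=\Big(\frac1{p_j}+\frac1{v_j\tau}\Big)^{-1}.$$
The function $w_j(\tau)$ increases, $w_j(\tau)/\tau$ decreases, and $u_j\le3w_j$. The zonotope $Z_\tau=A[-w(\tau),w(\tau)]$ has support function
$$N_\tau(y)=\sum_l w_l(\tau)\,|y\cdot a_l|.$$

A *body* is a compact convex subset of $\mathbb R^m$, symmetric about $0$, with nonempty interior. Its norm is $|\cdot|_K$ and its polar is $K^\circ$. Two classical facts are used [13].

1. *John's theorem.* Every body $K$ satisfies $\mathcal E\subseteq K\subseteq\sqrt m\,\mathcal E$ for some centered ellipsoid $\mathcal E$. Consequently, every subspace is the range of a projection of norm at most $\sqrt m$.
2. *Auerbach's lemma.* Every norm on $\mathbb R^m$ has a basis of unit vectors whose coordinate functionals have norm one.

## III. Classes of Problems

### A. Problems $\mathcal T(A)$ and $\mathcal T([A])$

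Let $\mathcal X$ be the set of functions $x:\mathbb R\to\mathbb R^n$ such that
$$|x_j(t)|\le p_j,\qquad |x_j(t)-x_j(t')|\le v_j|t-t'|$$
for all $j,t,t'$. The executable trajectories, and those common to an interval family, are
$$\mathcal T(A)=\{Ax: x\in\mathcal X\},\qquad \mathcal T([A])=\bigcap_{A\in[A]}\mathcal T(A).$$
As in [1], the input may depend on $A$. Membership in $\gamma\mathcal T(A)$ means executability with all limits multiplied by $\gamma$. A motion starting at the origin is included by extending it by zero to the past.

### B. Problems $\mathcal U(A)$ and $\mathcal U([A])$

The set $\mathcal U([A])$ consists of the functions $b:\mathbb R\to\mathbb R^m$ that pass the *two-point test*: for all $t$ and all $h>0$,
$$\begin{aligned}b(t)&\in\Omega_{\forall\exists}([A],[-p,p]),\\ b(t+h)-b(t)&\in\Omega_{\forall\exists}([A],[-u(h),u(h)]).\end{aligned}\tag{2}$$
For a single matrix we write $\mathcal U(A)$, so that $\mathcal U([A])=\bigcap_{A\in[A]}\mathcal U(A)$.

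Every executable trajectory passes the test. The difficulty is the converse: (2) supplies unrelated actuator values for different pairs of instants.

### C. Robotics Use Cases

The input $x$ may be a joint displacement, with position and velocity limits. It may also be a vector of cable or muscle forces about a nominal value, with force and force-rate limits. The interval matrix then models uncertain design parameters. Dependence of the Jacobian on the configuration is treated in Section V-B.

## IV. Inner Approximations

In Subsections A and B, the matrix $A$ has rank $m$.

### A. Inner Approximations of $\mathcal T(A)$

Fix scales $\tau_k=2^k\tau_0$, $0\le k\le L$, with $L\ge1$ and $\tau_0\le p_j/v_j\le\tau_L$ for all $j$. A *schedule* is a sequence $G_0,\dots,G_{L-1}$ of right inverses of $A$.

Put $G_{-1}=G_L=0$ and $H_k=G_k-G_{k-1}$, and let $h_{jk}$ be row $j$ of $H_k$. Define
$$\Gamma=\min_{\text{schedules}}\ \max_j\ \sum_{k=0}^L\frac{N_{\tau_k}(h_{jk})}{w_j(\tau_k)}.\tag{3}$$
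This is a linear program of size polynomial in $n$ and $L$. The sum in (3) is called the *cost* of actuator $j$.

Let $S_\tau$ be the first-order filter
$$(S_\tau b)(t)=\int_0^\infty b(t-h)\,e^{-h/\tau}\,\frac{dh}{\tau},\qquad \frac{d}{dt}S_\tau b=\frac{b-S_\tau b}{\tau}.$$
Let $\mathcal F(A)$ be the set of Lipschitz functions $b$ satisfying, at almost every instant,
$$b\in A[-p,p],\qquad \dot b\in A[-v,v],\qquad b-S_{\tau_k}b\in3Z_{\tau_k}\quad(0<k<L).\tag{4}$$

**Theorem 1** (Filter-bank inner approximation). *We have*
$$\mathcal T(A)\subseteq\mathcal U(A)\subseteq\mathcal F(A)\subseteq3\Gamma\,\mathcal T(A).$$
*For an optimal schedule, the last inclusion is realized by the causal linear rule*
$$x=H_0b+\sum_{0<k<L}H_kS_{\tau_k}b.\tag{5}$$

*Proof.* Let $b\in\mathcal U(A)$. Its difference quotients lie in $A[-v,v]$, which gives the condition on $\dot b$. Since $u_l$ is concave, Jensen's inequality gives
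$$|y\cdot(b-S_\tau b)|\le\sum_l|y\cdot a_l|\int_0^\infty u_l(h)e^{-h/\tau}\frac{dh}\tau\le\sum_l|y\cdot a_l|\,u_l(\tau)\le3N_\tau(y).$$
Hence $b\in\mathcal F(A)$.

Now let $b\in\mathcal F(A)$ and define $x$ by (5). We have $AH_0=I$ and $AH_k=0$ for $0<k<L$, so $Ax=b$. Since $\sum_kH_k=0$,
$$x=-H_Lb-\sum_{0<k<L}H_k(b-S_{\tau_k}b),\qquad \dot x=H_0\dot b+\sum_{0<k<L}H_k\frac{b-S_{\tau_k}b}{\tau_k}.$$
The choice of scales gives $p\le2w(\tau_L)$ and $v\le2w(\tau_0)/\tau_0$. Therefore
$$|x_j|\le3\sum_kN_{\tau_k}(h_{jk})\le3\Gamma p_j,\qquad|\dot x_j|\le3\sum_k\frac{N_{\tau_k}(h_{jk})}{\tau_k}\le3\Gamma v_j,$$
where we used $w_j(\tau_k)\le\min(p_j,v_j\tau_k)$. ∎

This summation by parts is the usual one in real interpolation [10].

Lifting an Auerbach basis of $Z_{\tau_k}$ to the box $[-w(\tau_k),w(\tau_k)]$ gives a right inverse whose row $j$ has $N_{\tau_k}$-norm at most $mw_j(\tau_k)$. Doing so at every scale gives $\Gamma\le3mL$. The next subsection removes the dependence on $L$.

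### B. Schedules of Bounded Cost

**Theorem 2** (Cost independent of the actuators). *For every $A$ of rank $m$, all positive $p,v$ and every grid as above, $\Gamma\le10^{13}m^{19}$.*

The bound $3mL$ pays to reallocate every task direction at every scale. We will leave a direction alone while its capability stays nearly constant, or grows nearly in proportion to $\tau$. A potential function will bound the total cost of the remaining changes.

**Reduction to a weighted cost.** Allow a schedule to be any right-continuous step function $G(\tau)$ with $AG(\tau)=I$ on $[\tau_0,\tau_L)$ and $G=0$ elsewhere. Define its costs as in (3), by summing over its jumps. Moving each jump down to the nearest grid point at most doubles every cost.

Put $B=4\cdot10^{12}m^{19}$. It suffices to show that, for all weights $\lambda_j>0$ with $\sum_j\lambda_j=1$, some schedule has weighted average cost at most $B$.

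Indeed, the vectors that dominate the cost vector of some schedule form a convex set. If none has all coordinates below $B+1$, separation gives nonnegative weights for which every average is at least $B+1$. A small perturbation makes these weights positive and keeps every average above $B$. This is a contradiction, so $\Gamma\le2(B+1)$.

Fix $\lambda$, and define
$$\|x\|_\tau=\sum_j\frac{\lambda_j|x_j|}{w_j(\tau)},\qquad K_\tau=\{Ax:\|x\|_\tau\le1\}.$$
Write $|\cdot|_\tau$ for the norm of $K_\tau$. A jump $Y$ at scale $\tau$ has weighted cost
$$c_\tau(Y)=\sum_lw_l(\tau)\,\|Ya_l\|_\tau.$$
We also have
$$w_l(\tau)|a_l|_\tau\le\lambda_l,\qquad\text{so}\qquad Z_\tau\subseteq K_\tau.\tag{6}$$

The bodies $K_\tau,Z_\tau$ grow with $\tau$, while $\hat K_\tau=K_\tau/\tau$ and $\hat Z_\tau=Z_\tau/\tau$ shrink. Consequently, each argument on an interval $[\alpha,\beta]$ has a *mirror* version. It is obtained by putting hats on the bodies and exchanging $\alpha$ with $\beta$, $p$ with $v$, and the superscripts $+$ and $-$.

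**Lemma 1** (Lifting). *Let $\alpha<\beta$, and let an operator $M$ on $\mathbb R^m$ satisfy $MZ_\beta\subseteq\theta K_\alpha$ or $M\hat Z_\alpha\subseteq\theta\hat K_\beta$. Then there is $Y$ with $AY=M$ and $c_\alpha(Y)+c_\beta(Y)\le2m\theta$.*

*Proof.* In the first case, take an Auerbach basis $e_i$ for $K_\alpha$, with coordinate functionals $f_i$. Choose $x_i$ with $Ax_i=e_i$ and $\|x_i\|_\alpha=1$, and put $Y=\sum_ix_if_i^TM$. For $\tau\in[\alpha,\beta]$,
$$c_\tau(Y)\le\sum_lw_l(\beta)\|Ya_l\|_\alpha\le\sum_iN_\beta(M^Tf_i)\le m\theta.$$
The second case is the mirror version, since $w_l(\tau)/\tau$ decreases and $\tau\|x\|_\tau$ increases. ∎

For a body $K$ and a symmetric compact convex set $Z$, let
$$d_k=\max\{|\det(y_i\cdot z_j)_{i,j\le k}|:\ y_i\in K^\circ,\ z_j\in Z\},$$
with $d_0=1$ and $d_{m+1}=0$. Define
$$\psi(\theta)=\sum_{k=0}^md_k^2\theta^{-2k},\qquad\Phi(Z,K)=\int_0^\infty\log\psi(\theta)\,d\theta.$$
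The integral is finite and nonnegative, and it vanishes for $Z=\{0\}$. It increases with $Z$ and decreases with $K$. For $c>0$ we have $\Phi(cZ,K)=\Phi(Z,K/c)=c\,\Phi(Z,K)$.

**Lemma 2** (Potential).

*(a) For every vector $z$, $\ \Phi(Z+[-1,1]z,K)\le\Phi(Z,K)+\pi m^3|z|_K$.*

*(b) If $K\subseteq K'$, $z\in Z$ and $|z|_{K'}\le|z|_K/(2m)$, then $\Phi(Z,K')\le\Phi(Z,K)-|z|_K/4$.*

*Proof.* Primes denote the quantities after the change.

(a) Expand a determinant linearly in its columns. Terms containing $z$ twice vanish. Each of the $k$ terms containing it once is at most $k|z|_Kd_{k-1}$, by expansion along that column. Thus $d_k'\le d_k+\eta_kd_{k-1}$, where $\eta_k=k^2|z|_K$.

Indices with $d_{k-1}=0$ contribute no increase. For the others put $\sigma_k=d_k/d_{k-1}$. Since $\psi\ge d_{k-1}^2\theta^{-2k}(\sigma_k^2+\theta^2)$,
$$\frac{\psi'}\psi\le1+\sum_k\frac{(\sigma_k+\eta_k)^2-\sigma_k^2}{\sigma_k^2+\theta^2}\le\prod_k\frac{(\sigma_k+\eta_k)^2+\theta^2}{\sigma_k^2+\theta^2}.$$
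The logarithm of factor $k$ has integral $\pi\eta_k$ over $(0,\infty)$. Summing proves (a).

(b) Let $\rho=|z|_K>0$, and choose $y_0\in K^\circ$ with $y_0\cdot z=\rho$. Take a matrix attaining $d_k'$, and border it with the functional $y_0$ and the vector $z$. The bordered determinant is at most $d_{k+1}$, because $K'^\circ\subseteq K^\circ$. Its new column consists of $\rho$ and $k$ entries of size at most $\rho/(2m)$. Expansion along this column gives
$$\rho d_k'\le d_{k+1}+\tfrac12\rho d_k.$$
Minkowski's inequality now gives $\sqrt{\psi'}\le(\theta/\rho+\frac12)\sqrt\psi$. Use this for $\theta\le\rho/2$, and use $\psi'\le\psi$ elsewhere. Then $\Phi$ falls by at least
$$-2\int_0^{\rho/2}\log\big(\theta/\rho+\tfrac12\big)\,d\theta=(1-\log2)\rho\ge\rho/4.\qquad∎$$

The identity $w_l=w_l^2/p_l+w_l^2/(v_l\tau)$ splits $Z_\tau$ as $Z_\tau^++Z_\tau^-$, where
$$Z_\tau^+=\sum_l[-1,1]\frac{w_l(\tau)^2}{p_l}a_l,\qquad Z_\tau^-=\sum_l[-1,1]\frac{w_l(\tau)^2}{v_l\tau}a_l.$$
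Put $\hat Z^-_\tau=Z^-_\tau/\tau$. The bodies $Z^+_\tau$ grow and the bodies $\hat Z^-_\tau$ shrink.

**Lemma 3** (Total change). *There is a continuous, strictly increasing function $V$ on $[\tau_0,\tau_L]$, with total increase $80m^3$, such that the following hold for $\alpha\le\beta$ and $\delta=V(\beta)-V(\alpha)$.*

*(a) $Z_\beta^+\subseteq Z_\alpha^++\delta K_\beta$ and $\hat Z_\alpha^-\subseteq\hat Z_\beta^-+\delta\hat K_\alpha$.*

*(b) If $z\in Z_\alpha^+$ and $|z|_\alpha>\delta$, then $|z|_\alpha\le2m|z|_\beta$. If $z\in Z_\beta^-$ and $|z|_\beta>\delta$, then $\beta|z|_\beta\le2m\alpha|z|_\alpha$.*

*Proof.* Let $\mu(\tau)=2\sum_l\lambda_lw_l(\tau)/p_l$. This function increases strictly and takes values in $(0,2)$.

By (6),
$$\frac{w_l(\beta)^2-w_l(\alpha)^2}{p_l}\,|a_l|_\beta\le2\lambda_l\frac{w_l(\beta)-w_l(\alpha)}{p_l}.$$
So $Z_\beta^+$ is $Z_\alpha^+$ plus segments whose generators have total $K_\beta$-norm at most $\mu(\beta)-\mu(\alpha)$. The mirror statement holds with the same $\mu$, because $w_l/(v_l\tau)=1-w_l/p_l$.

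Define
$$g^+(\tau)=\pi m^3\mu(\tau)-\Phi(Z_\tau^+,K_\tau),\qquad g^-(\tau)=\pi m^3\mu(\tau)+\Phi(\hat Z_\tau^-,\hat K_\tau).$$
These functions are continuous, by the monotonicity and homogeneity of $\Phi$. Lemma 2(a) gives
$$\begin{aligned}g^+(\beta)-g^+(\alpha)&\ge\Phi(Z_\alpha^+,K_\alpha)-\Phi(Z_\alpha^+,K_\beta)\ge0,\\ g^-(\beta)-g^-(\alpha)&\ge\Phi(\hat Z_\beta^-,\hat K_\beta)-\Phi(\hat Z_\beta^-,\hat K_\alpha)\ge0.\end{aligned}\tag{7}$$
By Lemma 2(a) and (6), both potentials in $g^\pm$ lie in $[0,\pi m^3]$. Hence $\mu+4g^++4g^-$ increases by at most $2+24\pi m^3<80m^3$.

Obtain $V$ by adding to it the positive multiple of $\log\tau$ that makes the increase exactly $80m^3$. Part (a) follows from the description of the added segments. Part (b) follows from (7) and Lemma 2(b). ∎

**Lemma 4** (Large directions). *For bodies $Z,K$ and $\theta>0$, there is a subspace $E$ such that*
$$\theta(K\cap E)\subseteq Z\subseteq\sqrt m\,(Z\cap E)+m\theta K.$$

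*Proof.* Choose ellipsoids with $\mathcal E\subseteq Z\subseteq\sqrt m\,\mathcal E$ and $K\subseteq\mathcal B\subseteq\sqrt m\,K$. Use coordinates in which $\mathcal B$ is the unit ball. Let $E$ be spanned by the semi-axes of $\mathcal E$ of length at least $\theta$. Then $\theta(\mathcal B\cap E)\subseteq\mathcal E\subseteq(\mathcal E\cap E)+\theta\mathcal B$, which proves the claim. ∎

From now on, $\kappa=150m^{7/2}$.

**Lemma 5** (Operators valid on a whole interval). *Let $J=[\alpha,\beta]\subseteq[\tau_0,\tau_L]$ and $\delta=V(\beta)-V(\alpha)>0$. There are operators $P^+,P^-$ such that $P=P^++P^-$ is a projection and, with $Q=I-P$:*

*(i) $P^+K_\beta\subseteq\kappa K_\alpha$, $\ P^+Z_\beta\subseteq\kappa Z_\alpha$, $\ P^-\hat K_\alpha\subseteq\kappa\hat K_\beta$ and $P^-\hat Z_\alpha\subseteq\kappa\hat Z_\beta$;*

*(ii) $QZ_\tau\subseteq\kappa\delta K_\tau$ for all $\tau\in J$;*

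*(iii) either $P=I$, or $PK_\tau\subseteq(\kappa/\delta)Z_\tau$ for all $\tau\in J$.*

*Proof.* If $\beta/\alpha<8m^2$, take $P^+=I$ and $P^-=0$. Assume from now on that $\beta/\alpha\ge8m^2$.

Apply Lemma 4 with $\theta=2\delta$ to $(Z_\alpha^+,K_\alpha)$ and to $(Z_\beta^-,K_\beta)$. Call the resulting subspaces $E^+$ and $E^-$. A vector of $E^+$ with $K_\alpha$-norm $2\delta$ lies in $Z_\alpha^+$, and similarly for $E^-$. Lemma 3(b) therefore gives
$$|a^+|_\alpha\le2m|a^+|_\beta,\qquad\beta|a^-|_\beta\le2m\alpha|a^-|_\alpha\qquad(a^\pm\in E^\pm).$$

Let $a=a^++a^-$. Since $\alpha|a|_\alpha\le\beta|a|_\beta$,
$$|a^+|_\alpha\le2m|a|_\beta+2m|a^-|_\beta,\qquad|a^-|_\beta\le2m|a|_\beta+2m\frac\alpha\beta|a^+|_\alpha.$$
Substitute the second inequality into the first and use $4m^2\alpha/\beta\le\frac12$. Together with the mirror version, this gives
$$|a^+|_\alpha\le12m^2|a|_\beta,\qquad\beta|a^-|_\beta\le12m^2\alpha|a|_\alpha.$$
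In particular, the sum $E=E^++E^-$ is direct.

Define $P^+$ by projecting onto $E$ with $K_\beta$-norm at most $\sqrt m$, and then taking the $E^+$ component. Define $P^-$ in the same way, using $K_\alpha$ and the $E^-$ component. Then $P$ has range $E$ and is the identity on $E$. With $\kappa_1=12m^{5/2}$,
$$\begin{aligned}P^+K_\beta&\subseteq\kappa_1(K_\alpha\cap E^+)\subseteq\frac{\kappa_1}{2\delta}Z_\alpha,\\ P^-\hat K_\alpha&\subseteq\kappa_1(\hat K_\beta\cap E^-)\subseteq\frac{\kappa_1}{2\delta}\hat Z_\beta.\end{aligned}\tag{8}$$
This proves (iii) and the statements about $K$ in (i). It also shows that $QK_\tau\subseteq(1+2\kappa_1)K_\tau$ on $J$.

Lemmas 3(a) and 4 give, for $\tau\in J$,
$$Z_\tau\subseteq\sqrt m\,(Z_\alpha\cap E^+)+\sqrt m\,\tau(\hat Z_\beta\cap E^-)+6m\delta K_\tau.\tag{9}$$
The operator $Q$ annihilates the first two summands, and $6m(1+2\kappa_1)\le\kappa$. This proves (ii).

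Finally, apply $P^+$ to (9) at $\tau=\beta$. It fixes the first summand and annihilates the second. By (8),
$$P^+Z_\beta\subseteq(\sqrt m+3m\kappa_1)Z_\alpha\subseteq\kappa Z_\alpha.$$
The mirror version completes (i). ∎

*Proof of Theorem 2.* We build a tree of intervals by a stopping-time construction. Each node carries operators satisfying (i)–(iii). The root is $[\tau_0,\tau_L]$ with $P^\pm=0$, for which (ii) follows from (6). A node with $P=I$ is a leaf. Put $\Lambda=11\kappa^3$, and write $\delta(J)$ for the increase of $V$ on $J$.

*Children.* Let $J=[\alpha,\beta]$ be a node with $Q\ne0$, and put $\delta=\delta(J)$. For a subinterval $J'$, define
$$\nu(J')=\max_{\tau\in J'}\ \max_{z\in Z_\tau}|Qz|_\tau.$$
The inner maximum is continuous and positive on $J$.

Bisect $J$ repeatedly into parts with equal increase of $V$. Stop at a part $J'$ as soon as $\Lambda\delta(J')\le\nu(J')$. The process is finite. It does not stop at $J$, because $\nu(J)\le\kappa\delta$.

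The final parts are the children of $J$. Each is half of an interval at which the process did not stop. Hence, writing $\delta'=\delta(J')$ and $\nu'=\nu(J')$,
$$\Lambda\delta'\le\nu'\le2\Lambda\delta',\qquad\nu'\le\kappa\delta.\tag{10}$$
Give each child $J'=[\alpha',\beta']$ its own operators $P'^\pm,P',Q'$ from Lemma 5.

*The depth is at most $m$.* Choose $\tau\in J'$ and $z\in Z_\tau$ with $|Qz|_\tau=\nu'$. By (i), $Q$ has norm at most $1+2\kappa\le3\kappa$ with respect to both $K_\tau$ and $Z_\tau$.

Consider $a=e+sQz$, where $e$ lies in the range of $P$ and $s\in\mathbb R$. Then $e=Pa$ and $|s|\nu'=|Qa|_\tau\le3\kappa|a|_\tau$. By (iii),
$$|a|_{Z_\tau}\le\Big(\frac\kappa\delta+\frac{9\kappa^2}{\nu'}\Big)|a|_\tau.$$
If $P'a=0$, then (ii) for $J'$ and (10) give
$$|a|_\tau=|Q'a|_\tau\le\kappa\delta'|a|_{Z_\tau}\le\frac{10\kappa^3}\Lambda|a|_\tau,$$
so $a=0$. Thus $P'$ is injective on a subspace of dimension $\operatorname{rank}P+1$. The rank increases at every generation, and the depth is at most $m$.

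*The cost of a child.* Put $M^\pm=P'^\pm Q-Q'P^\pm$. Then
$$M^++M^-=P'Q-Q'P=P'-P.$$
Properties (i) and (ii) give
$$P'^+QZ_{\beta'}\subseteq\kappa\nu'K_{\alpha'},\qquad Q'P^+Z_{\beta'}\subseteq\kappa Q'Z_{\alpha'}\subseteq\kappa^2\delta'K_{\alpha'}.$$
By (10), $M^+Z_{\beta'}\subseteq23\kappa^4\delta'K_{\alpha'}$. The mirror version is $M^-\hat Z_{\alpha'}\subseteq23\kappa^4\delta'\hat K_{\beta'}$.

Apply Lemma 1 to $M^+$ and to $M^-$, and add the lifts. We obtain $Y_{J'}$ with
$$AY_{J'}=P'-P,\qquad c_{\alpha'}(Y_{J'})+c_{\beta'}(Y_{J'})\le92m\kappa^4\delta'.$$

*The schedule.* Let $G(\tau)$ be the sum of $Y_{J'}$ over the non-root nodes with $\alpha'\le\tau<\beta'$. These nodes form a chain ending at a leaf, so $AG(\tau)$ telescopes to $I$.

In each generation, the numbers $\delta'$ sum to at most $80m^3$. The weighted cost of $G$ is therefore at most
$$92m\kappa^4\cdot m\cdot80m^3=7360\cdot150^4\,m^{19}\le B.\qquad∎$$

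### C. Inner Approximations of $\mathcal T([A])$

**Theorem 3** (Two-point characterization). *Let $\gamma_m=3\cdot10^{13}m^{19}$. For every $m\times n$ interval matrix $[A]$ and all positive limits $p,v$,*
$$\gamma_m^{-1}\,\mathcal U([A])\subseteq\mathcal T([A])\subseteq\mathcal U([A]).$$

*Proof.* Fix $A\in[A]$. If $A=0$, both $\mathcal U(A)$ and $\mathcal T(A)$ are $\{0\}$. Otherwise, choose coordinates on the range of $A$, which contains all values of trajectories in $\mathcal U(A)$. Theorems 1 and 2 give $\mathcal T(A)\subseteq\mathcal U(A)\subseteq\gamma_m\mathcal T(A)$. Now intersect over $A\in[A]$. ∎

No assumption is made on the widths of the intervals. Each membership in (2) can be decided by $2^m$ linear programs [1, Theorem 3].

The same proof applies to the constraints (4), with each zonotope replaced by the corresponding set $\Omega_{\forall\exists}$. This gives a planning model with $m(L-1)$ filter states and polytope constraints in $\mathbb R^m$, accurate within the same factor.

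### D. Limits of Pointwise Tests

The factor must grow with $m$, even if the whole trajectory is known in advance.

**Theorem 4** (Dependence on the task dimension). *For every even $m$, there are $A,p,v$ such that $\mathcal U(A)\subseteq\gamma\mathcal T(A)$ implies $\gamma\ge\sqrt{m/8}$.*

*Proof.* Let $m=2d$, with basis $e_1,\dots,e_d,e_1',\dots,e_d'$. Put $R=15d$ and $\theta_k=R^{2k}$. Use the following actuators, for $1\le k\le d$ and $\sigma\in\{\pm1\}^d$.

| Type | Column | Magnitude limit | Rate limit |
|---|---|---|---|
| coupled | $e_k+e_k'$ | $1$ | $1/\theta_k$ |
| slow | $e_k$ | $1$ | $1/(R\theta_k)$ |
| fast | $e_k$ | $1/R$ | $1/\theta_k$ |
| compensating | $2^{-d}\sum_k\sigma_ke_k'$ | $1$ | $1$ |

Let $b(t)=\sum_k\cos(t/\theta_k)e_k$. The slow actuators attain each of its values.

At lag $h$, the increment $s_k$ of coordinate $k$ satisfies $|s_k|\le\min(2,h/\theta_k)$. The fast actuator attains it if $h\le2\theta_k/R$, and the slow one does if $h\ge2R\theta_k$. At most one $k$ satisfies neither condition. For that $k$, give $s_k$ to the coupled actuator and $-\sigma_ks_k$ to compensator $\sigma$. Hence $b\in\mathcal U(A)$.

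Suppose that $b$ is executed with a factor $\gamma\le\sqrt d$, and let $\xi_k$ be the coupled inputs. The primed coordinates vanish, so Bessel's inequality on $\{\pm1\}^d$ gives $\sum_k\xi_k(t)^2\le\gamma^2$.

On the other hand, the limits of the slow and fast actuators give
$$|\xi_k(t)-\xi_k(t+\pi\theta_k)-2\cos(t/\theta_k)|\le(\pi+2)\gamma/R\le0.4.$$
Since $\sqrt2-0.4>1$, the mean of $\xi_k^2$ over every sufficiently long interval is at least $1/4$. Therefore $\gamma^2\ge d/4$. ∎

The restriction to two kinds of limit is also necessary. An acceleration limit on $x_j$ means a bound on the Lipschitz constant of $\dot x_j$.

**Theorem 5** (Failure with acceleration limits). *Let $m=1$. For every integer $q\ge1$ and every $\gamma\ge1$, there are finitely many actuators with magnitude, rate and acceleration limits, and a trajectory $b$, with two properties:*

1. *On every set of $q$ instants, $b$ agrees with an executable trajectory.*
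2. *The trajectory $b$ is not executable with the limits multiplied by $\gamma$.*

*Proof.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $c$ be a large constant depending only on $\chi$. Choose an integer $D\ge12\gamma c$ and a power of two $T>16\gamma^2(q^2+c)^2$. For $1\le i\le T$ and $1\le k\le D$, put
$$\omega_i=(2^DT)^i,\qquad r_{ik}=\frac{2^{-k}}{\omega_i},\qquad f_i(t)=\frac{\sin\omega_it}{\omega_i},\qquad b=\sum_if_i.$$
The numbers $r_{ik}$ are distinct powers of two.

All columns equal $1$. Actuator $(i,k)$ has magnitude, rate and acceleration limits $(c/D)(r_{ik},1,1/r_{ik})$. An additional actuator $0$ has rate limit $q^2+c$. Its other two limits are large enough for the construction below, whose bounds do not depend on the chosen instants.

Fix $q$ instants. The intervals $(2^{-D}/\omega_i,\,T/\omega_i)$ are disjoint, so at most $q^2$ of them contain a distance between two of the instants. Give the corresponding functions $f_i$ to actuator $0$.

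For each remaining $i$, the instants form clusters of diameter at most $2^{-D}/\omega_i$, separated by at least $T/\omega_i$. Choose one instant $s$ in each cluster. Add to actuator $0$ the function
$$\sum_s\chi\big(4\omega_i(t-s)/T\big)f_i(s),$$
whose rate is at most $c/T$. Give actuator $(i,k)$ the function
$$\frac1D\sum_s\chi\big((t-s)/r_{ik}\big)\big(f_i(t)-f_i(s)\big).$$
In each sum, the summands are nonzero on disjoint sets. The product rule shows that all limits hold. At the chosen instants the contributions for index $i$ add up to $f_i$. This proves the first property.

Suppose now that $b$ is executed with factor $\gamma$. Averaging over shifts by multiples of $2\pi$ and passing to a limit, we may take all inputs $2\pi$-periodic. At a frequency $\omega_i$, the complex Fourier coefficient of $\dot x_{i'k}$ has size at most
$$\frac{\gamma c}D\min\Big(\omega_ir_{i'k},\frac1{\omega_ir_{i'k}}\Big).$$
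These bounds sum to at most $3\gamma c/D\le1/4$. The coefficient of $\dot b$ is $1/2$, so that of $\dot x_0$ has size at least $1/4$. This holds at $T$ distinct frequencies. Bessel's inequality gives $T/16\le\gamma^2(q^2+c)^2$, a contradiction. ∎

### E. Inner Approximations Summary

| Model | Factor lost by the test |
|---|---|
| Given matrix of rank $m$, magnitude and rate limits | at most $3\Gamma\le9mL$, with $\Gamma$ computed by (3) |
| Any interval matrix, magnitude and rate limits | $O(m^{19})$ |
| Worst case for even $m$, magnitude and rate limits | at least $\sqrt{m/8}$ |
| Acceleration limits added, any fixed number of instants | unbounded for $m=1$ |

## V. Applications

### A. Evaluating a Macro–Micro Pair

Take $A=(1\ \ 1)$ and $0<\varepsilon\le1/2$. Let $(p_1,v_1)=(1,\varepsilon)$ and $(p_2,v_2)=(\varepsilon,1)$.

The instantaneous polytopes allow $|b|,|\dot b|\le1+\varepsilon$, and so admit $b=\sin t$. Its increment of $2$ over a lag $\pi$ requires the limits to be enlarged by at least $2/((\pi+2)\varepsilon)$. The two-point test detects this.

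A constant right inverse, such as the pseudoinverse, also loses an unbounded factor. On one of the executable trajectories $b=1$ and $b=\varepsilon\sin(t/\varepsilon)$, it exceeds a limit by a factor of at least $1/(2\varepsilon)$.

For $b\in\mathcal U(A)$, put instead $x_1=S_1b$ and $x_2=b-S_1b$. The estimate in Theorem 1 gives $|x_2|=|\dot x_1|\le3\varepsilon$. Also $|x_1|\le1+\varepsilon$ and $|\dot x_2|\le1+4\varepsilon$. The two-point test is thus accurate within a factor $3$, for every such $\varepsilon$.

### B. Evaluating Nonlinear Kinematics

The following is a version for trajectories of the zonotope shrinking in [1, Theorem 5].

**Corollary 1** (Narrow interval Jacobians). *Let $F:[-p,p]\to\mathbb R^m$ be continuously differentiable, with $F(0)=0$. Suppose that its Jacobian lies in an interval matrix with midpoint $A$ of rank $m$ and radius $\Delta$. Let $\Gamma$ be given by (3), and suppose that some $0\le\rho<1/(3\Gamma)$ satisfies*
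$$[-\Delta u(h),\Delta u(h)]\subseteq\rho\,A[-u(h),u(h)]\qquad(h>0).$$
*Then*
$$\Big(\frac1{3\Gamma}-\rho\Big)\mathcal U(A)\subseteq\{F\circ x:x\in\mathcal X\}\subseteq(1+\rho)\,\mathcal U(A).$$

*Proof.* Put $R(x)=F(x)-Ax$. Then $|R(x)-R(x')|\le\Delta|x-x'|$ componentwise. Hence $R\circ x\in\rho\,\mathcal U(A)$ for $x\in\mathcal X$, which proves the second inclusion.

Let $b$ belong to the left-hand set, and let $\mathcal G$ be the rule (5). By Theorem 1, the map $x\mapsto\mathcal G(b-R\circ x)$ sends $\mathcal X$ into itself. Under locally uniform convergence, $\mathcal X$ is compact and convex. The map is continuous, because the filter kernels are integrable. The Schauder–Tychonoff theorem gives a fixed point. It satisfies $Ax=b-R\circ x$, that is, $F\circ x=b$. ∎

Both sides of the hypothesis have support functions that are piecewise linear in $h$. It therefore suffices to check the lags $h=2p_j/v_j$.

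### C. Vector $K$-Divisibility

For a real Banach couple $(X_0,X_1)$, let
$$\mathcal K(\tau,f)=\inf\{\|f^0\|_{X_0}+\tau\|f^1\|_{X_1}:f=f^0+f^1\}.$$
For $m=1$, the next statement is the Brudnyi–Krugljak theorem [10, Theorem 3.2.7] for finite sums.

**Corollary 2** (Vector $K$-divisibility). *Let $\varphi_1,\dots,\varphi_n$ be positive concave functions on $(0,\infty)$, and let $a_1,\dots,a_n\in\mathbb R^m$. Suppose that $f\in(X_0+X_1)^m$ satisfies*
$$\mathcal K(\tau,y\cdot f)\le N^\varphi_\tau(y):=\sum_j|y\cdot a_j|\,\varphi_j(\tau)\qquad(y\in\mathbb R^m,\ \tau>0).$$
*Then $f=\sum_ja_jx_j$ with $x_j\in X_0+X_1$ and $\mathcal K(\tau,x_j)\le Cm^{20}\varphi_j(\tau)$ for all $\tau$, where $C$ is absolute.*

*Proof.* We may assume that the $a_j$ span $\mathbb R^m$, since $y\cdot f=0$ whenever $y$ annihilates them. Put $\Gamma_m=10^{13}m^{19}$.

On the grid $2^k$, $|k|\le\ell$, each $\varphi_j$ agrees with a finite sum of functions $\min(p,v\tau)$ having corners on the grid. Treat each summand as an actuator with column $a_j$, and apply Theorem 2.

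Consider the row $g_i=\sum_{k\le i}h_k=-\sum_{k>i}h_k$ belonging to one summand. The monotonicity of $N_\tau$ and of $N_\tau/\tau$ shows that both
$$N_{2^i}(g_i)\qquad\text{and}\qquad\sum_kN_{2^k}(h_k)\min(1,2^{i-k})$$
are at most $\Gamma_m\min(p,v2^i)$. On the grid, $N^\varphi\le2N$.

Add the rows belonging to the same $j$. Then let $\ell\to\infty$ along a diagonal subsequence and use Fatou's lemma. We obtain right inverses $G_i$, $i\in\mathbb Z$, of $(a_1\ \cdots\ a_n)$. Their rows $g_{ji}$, and the rows $h_{jk}$ of $H_k=G_k-G_{k-1}$, satisfy
$$N^\varphi_{2^i}(g_{ji})\le2\Gamma_m\varphi_j(2^i),\qquad\sum_kN^\varphi_{2^k}(h_{jk})\min(1,2^{i-k})\le2\Gamma_m\varphi_j(2^i).$$

For each $k$, take an Auerbach basis $y_1,\dots,y_m$ for the norm $N^\varphi_{2^k}$. Split each $y_i\cdot f$ nearly optimally, and extend linearly. This gives $f=f^0_k+f^1_k$ with
$$\|y\cdot f_k^0\|_{X_0}+2^k\|y\cdot f_k^1\|_{X_1}\le2mN^\varphi_{2^k}(y)\qquad(y\in\mathbb R^m).$$
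Define
$$x=G_if-\sum_{k\le i}H_kf_k^0+\sum_{k>i}H_kf_k^1.$$
The two series converge absolutely in $X_0^n$ and $X_1^n$, respectively. The value of $x$ does not depend on $i$, and $\sum_ja_jx_j=f$. The estimates above give
$$\mathcal K(2^i,x_j)\le(2+4m)\Gamma_m\varphi_j(2^i).$$
Other values of $\tau$ cost a further factor of $2$. ∎

## VI. Conclusion

For constant interval linear models with symmetric magnitude and rate limits, the capability sets of [1] determine the executable trajectories once they are applied to increments. The worst loss lies between the orders $\sqrt m$ and $m^{19}$, however many actuators there are and however different their speeds.

The numerical constant in Theorem 2 is too large for design work, where the value of the linear program (3) should be used. The best exponent remains open, as does the case of nonlinear kinematics with wide interval Jacobians. With acceleration limits, Theorem 5 shows that a description with a loss independent of the number of actuators must involve an unbounded number of instants.
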